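\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\gM}{\nabla^{\M}}
\newcommand{\dv}{\,\mathrm{dvol}}
\DeclareMathOperator{\Div}{div}

\title{A Short Proof of the Score Expansion for Manifold Data\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data on a submanifold of $\R^n$ are perturbed by small Gaussian noise, the score function blows up off the manifold, while on the manifold its tangential part converges to the Riemannian score. Liu, Zhang and Li made this precise. Their proof, like the later proofs known to us, is a Laplace expansion in local coordinates. We give a one-page proof that uses no chart and evaluates no Gaussian integral. We factor the displacement from the nearest point through the gradient of the squared distance and integrate by parts. The curvature term then comes from the product rule. This term has the wrong sign in the original statement, as the sphere shows, and we prove the theorem with the sign corrected. The same argument sharpens and corrects the companion theorem for non-isotropic noise.
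\end{abstract}

\section{Introduction}

A diffusion model generates samples from the score functions of noisy copies of the data distribution \cite{song}. If the data lie on a manifold of positive codimension, these scores diverge as the noise scale $\sigma$ tends to zero \cite{pidstrigach,lu}. The main theorem of Liu, Zhang and Li \cite[Theorem~3.1]{LZL} describes the divergence. Off the manifold, the score is an explicit normal vector of size $\sigma^{-2}$ plus a bounded term. On the manifold, it is the Riemannian score plus a curvature term, with error $O(\sigma)$.

The proof in \cite{LZL} and the later treatments \cite{LiYao,Sakamoto,BD} use Laplace's method. One parametrizes the manifold, expands the exponent and the amplitude, rescales, controls the remainders under the integral sign, and computes Gaussian integrals. Care is needed because a term of order $1/\sigma$ in the score disappears only by cancellation.

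\textbf{Our work.} We avoid this computation. Let $\tx$ be the point where the score is evaluated, and let $x^*$ be its nearest point on the manifold. The theorem is a statement about the posterior mean of $x-x^*$, and we find this mean in two moves.
\begin{enumerate}
\item \textbf{Factor.} For $x$ on the manifold near $x^*$, we write $x-x^*=B(x)(x-\tx)$, where $B$ is a smooth matrix with tangent rows.
\item \textbf{Integrate by parts.} The vector $(x-\tx)/\sigma^2$ is minus the logarithmic gradient of the Gaussian weight. So, up to an exponentially small tail, the posterior mean of $(x-x^*)/\sigma^2$ equals that of a bounded function which does not depend on $\sigma$.
\end{enumerate}
Dividing by the gradient of the exponent is a classical device in the method of stationary phase \cite[Section~7.7]{Hormander}. This paper contributes the following.
\begin{itemize}
\item We show that this device gives all the claims of the theorem, with their error terms and without the moment assumption of \cite{LZL}. The matrix $B$ never has to be computed, since differentiating its defining identity twice gives the curvature term.
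\item We correct the sign of that term, and we extend the argument to the non-isotropic noise of \cite[Theorem~4.1]{LZL}.
\end{itemize}

\section{Background and preliminaries}

\subsection{Diffusion models}

Under the variance exploding process \cite{song}, a data point $X$ becomes $X+\sigma Z$, where $Z$ is an independent standard Gaussian vector in $\R^n$. Let $p_\sigma$ be the density of the sum. The Gaussian kernel has bounded gradient, so we may differentiate under the integral sign, whatever the law of $X$. This gives Tweedie's formula \cite{Efron}:
\begin{equation}\label{tweedie}
\nabla\log p_\sigma(\tx)=\sigma^{-2}\,\E\bigl[X-\tx \bigm| X+\sigma Z=\tx\bigr].
\end{equation}

\subsection{Submanifolds and notation}

As in \cite{LZL}, let $\M=\{\xi=0\}$, where $\xi:\R^n\to\R^{n-d}$ is smooth and has full rank on $\M$. The law of $X$ is $p_0\dv$, with $\mathrm{vol}$ the volume measure of $\M$. A prime denotes a Jacobian matrix, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis. The matrix $P=I-\xi'^{T}(\xi'\xi'^{T})^{-1}\xi'$ is smooth near $\M$. On $\M$ it is the orthogonal projection onto the tangent space $\ker\xi'$.

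The Riemannian gradient $\gM h=P\nabla h$ depends only on the restriction of $h$ to $\M$. Call its components $D_1h,\dots,D_nh$. Each $D_j$ obeys the product rule, and $D_jx=Pe_j$. For an $n\times n$ matrix field $A$ on $\M$, put
\begin{equation}\label{div}
\Div A:=\sum_j (D_jA)e_j=\sum_j (D_jA)Pe_j .
\end{equation}
The two sums agree because $\sum_jP_{kj}D_j=D_k$. If $AP=A$, the rows of $A$ are tangent vector fields, and $\Div A$ lists their Riemannian divergences. The divergence theorem \cite[Section~7]{Simon} therefore reads
\begin{equation}\label{stokes}
\int_\M\Div A\dv=0\qquad\text{if $A$ is $C^1$, has compact support, and $AP=A$.}
\end{equation}
Finally, set
\[
H:=\Div P=\sum_{j,j'=1}^n\frac{\partial P_{\cdot j}}{\partial x_{j'}}P_{jj'} .
\]
This is the sum that appears in \cite[Theorem~3.1]{LZL}. Geometrically, it is the unnormalized mean curvature vector.

\section{Scale discrepancy of the score}\label{sec:main}

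In this setting the noisy density is
\[
p_\sigma(\tx)=(2\pi\sigma^2)^{-n/2}\int_\M p_0(x)\,e^{-|x-\tx|^2/(2\sigma^2)}\dv(x).
\]
Equation \eqref{c1} below isolates the singular part of its score, and \eqref{c2} and \eqref{c3} identify the limit on $\M$. The local positivity and regularity of $p_0$ are used tacitly in \cite{LZL}, and we spell them out. Appendix~\ref{app:main} contains the proof. Appendix~\ref{app:assump} shows that such conditions on $p_0$ are needed.

\begin{theorem}[{\cite[Theorem~3.1]{LZL}}, with the sign in \eqref{c2} corrected]\label{thm:main}
Suppose that $M_1=\sup_{x\in\M}\max_{i,j,k}|\partial_kP_{ij}(x)|$ is finite. Fix $\tx\in\R^n$ with a unique nearest point $x^*\in\M$, and let $p_0$ be positive and $C^1$ near $x^*$. Then the following hold as $\sigma\to0$.
\begin{enumerate}
\item If $n^2M_1\|x^*-\tx\|_\infty<1$, then
\begin{equation}\label{c1}
\nabla\log p_\sigma(\tx)=\frac{x^*-\tx}{\sigma^2}+O(1).
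\end{equation}
\item If $\tx\in\M$ and $\gM p_0$ is Lipschitz near $\tx$, then
\begin{align}
\nabla\log p_\sigma(\tx)&=\gM\log p_0(\tx)+\tfrac12H(\tx)+O(\sigma),\label{c2}\\
\gM\log p_\sigma(\tx)&=\gM\log p_0(\tx)+O(\sigma).\label{c3}
\end{align}
\end{enumerate}
\end{theorem}

In \cite{LZL}, formula \eqref{c2} is printed with $-\frac12H$, and that version is false. On the unit sphere, $P=I-xx^T$ and $H=-d\cdot x$, so the printed formula gives $\tx\cdot\nabla\log p_\sigma(\tx)\to d/2>0$. But $\tx\cdot(x-\tx)\le0$ for any two points of the sphere. Hence \eqref{tweedie} gives $\tx\cdot\nabla\log p_\sigma(\tx)\le0$ for every $\sigma$.

The slip occurs in the proof of the second claim in \cite[Appendix~A]{LZL}, where an integration by parts treats $\int_\M\gM h\dv$ as zero. By \eqref{stokes} with $A=hP$, this integral equals $-\int_\M hH\dv$ for compactly supported $h$. Restoring the term turns $-\frac12H$ into $+\frac12H$. Formulas \eqref{c1} and \eqref{c3}, which motivate the algorithms of \cite{LZL}, are unaffected.

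\section{Non-isotropic noise}

The Niso-DM method of \cite{LZL} perturbs $x\in\M$ with Gaussian noise of covariance $\Sigma(x)=\sigma^2I+\sigma^{2\alpha}(I-P(x))$, where $\alpha\in(0,1)$ is fixed. Let $q_\sigma$ be the resulting density. The next theorem is a by-product of our argument and is proved in Appendix~\ref{app:niso}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:niso}
Put $\theta=\sigma^2/(\sigma^2+\sigma^{2\alpha})$. Under the hypotheses of the first and second claims of Theorem~\ref{thm:main}, respectively,
\begin{align}
\nabla\log q_\sigma(\tx)&=\frac{x^*-\tx}{\sigma^2+\sigma^{2\alpha}}+O(1),\label{n1}\\
\nabla\log q_\sigma(\tx)&=\gM\log p_0(\tx)+\bigl(1-\tfrac\theta2\bigr)H(\tx)+O(\sigma).\label{n2}
\end{align}
\end{theorem}

Equation \eqref{n1} improves the error $O(\sigma^{\min(1-2\alpha,0)})$ of \cite[Theorem~4.1]{LZL} when $\alpha>\frac12$, and its range does not involve second derivatives of $P$. The second claim of that theorem has no curvature term. By \eqref{n2}, it holds as printed only where $H=0$, although its tangential part is always correct.

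\section{Related work}

\paragraph{Expansions of the score.} The blow-up of the score is studied in \cite{pidstrigach,lu}, and the separation of scales in \cite{LZL,LSHH}. The correct curvature term is not new. Li and Yao \cite[Theorem~3.5]{LiYao} obtain it for the uniform law on a compact manifold, working in exponential coordinates. They also note the link with diffusion maps \cite{CL}, whose kernel expansion can be applied to the coordinate functions. Sakamoto and Sakamoto \cite[Appendix~B]{Sakamoto} treat general densities by a Laplace expansion in a coordinate patch. Brosse and Dalalyan \cite{BD} expand in rescaled charts, and cover boundaries and corners.

\paragraph{Integration by parts.} The proof in \cite{LZL} already integrates by parts for $\tx\in\M$, in effect with $P$ in place of $B$. This leaves a normal remainder, which is evaluated there by Laplace's method. Rawal \cite{Rawal} combines a manifold Stein identity with a calculation in tubular coordinates to study a related quantity, the tangential denoising target conditioned on the nearest point. These two arguments are the closest to ours. Our matrix $B$ has tangent rows, but its columns need not be tangent, so one identity handles all components of the score, on and off the manifold.

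\paragraph{Borrowed tools.} The factorization is Hadamard's lemma \cite[Lemma~2.1]{Milnor}, used in the manner of stationary phase \cite{Hormander}. Equation \eqref{ibp} below is a Stein identity, in which $\sigma^2B$ plays a role similar to that of a Stein kernel \cite{LNP}. The verification that $PH=0$ is taken from \cite{LZL}.

\section{Limitations}

As in \cite{LZL}, the point $\tx$ is fixed and the implied constants may depend on it. We do not pursue the uniform estimates of \cite{LiYao,Sakamoto,BD}. The method does not give the asymptotics of the density $p_\sigma$ itself, because the normalizing constant is never computed.

\section{Conclusion}

After its singular term and an exponentially small tail are removed, the score is the posterior mean of one fixed bounded function. The bound on this function gives the expansion off the manifold, and its value at $\tx$ gives the expansion on the manifold.

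\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Preparation.} In the second claim $x^*=\tx$, so $n^2M_1\|x^*-\tx\|_\infty<1$ holds in both. Let $U\subset\M$ be an open neighbourhood of $x^*$ on which $p_0$ is positive and $C^1$. Define the following functions of $x$:
\[
u=x-x^*,\qquad \phi=\tfrac12\bigl(|x-\tx|^2-|x^*-\tx|^2\bigr),\qquad g=P(x)(x-\tx).
\]
On $\M$ we have $g=\gM\phi$, so $g(x^*)=0$. Let $\E$ be the expectation for the probability measure proportional to $p_0e^{-\phi/\sigma^2}\dv$. Then \eqref{tweedie} becomes
\begin{equation}\label{score}
\nabla\log p_\sigma(\tx)=\frac{x^*-\tx}{\sigma^2}+\frac{\E[u]}{\sigma^2}.
\end{equation}

\emph{Factorization.} For a tangent vector $v\ne0$ at $x^*$, the inequality $(\sum_i|v_i|)^2\le n|v|^2$ gives
\begin{equation}\label{nondeg}
v\cdot g'(x^*)v=|v|^2+\sum_{i,j,k}v_iv_k\,\partial_kP_{ij}(x^*)\,(x^*-\tx)_j
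\ge\bigl(1-n^2M_1\|x^*-\tx\|_\infty\bigr)|v|^2>0 .
\end{equation}
The tangent space is $\ker\xi'(x^*)$, so the map $F=(g,\xi)$, defined on a ball of $\R^n$ around $x^*$, has injective Jacobian at $x^*$. Since $F(x^*)=0$, we have $F=Ju$ with $J=\int_0^1F'(x^*+tu)\,\mathrm{d}t$. Near $x^*$, the matrix $J$ has the smooth left inverse $(J^TJ)^{-1}J^T$. Let $L$ consist of the first $n$ columns of this left inverse. As $\xi=0$ on $\M$, we get $u=Lg$ on $\M$ near $x^*$. Choose a smooth cutoff $\chi:\M\to[0,1]$, equal to $1$ near $x^*$, with small compact support in $U$. Then $B=\chi LP$ is smooth, does not depend on $\sigma$, and satisfies
\begin{equation}\label{factor}
BP=B,\qquad Bg=\chi u\qquad\text{on }\M.
\end{equation}

\emph{Tail.} Since $\M$ is closed and $x^*$ is the unique nearest point, there is $\delta>0$ with $\phi\ge2\delta$ wherever $\chi\neq1$. Fix $m\ge0$. As $|u|^me^{-\phi}$ is bounded, $(1-\chi)|u|^me^{-\phi/\sigma^2}\le Ce^{-2\delta/\sigma^2}$ for $\sigma\le1$. The normalizing constant of $\E$ is at least $e^{-\delta/\sigma^2}\int_{\{\phi<\delta\}}p_0\dv$, and this integral is positive. Hence
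\begin{equation}\label{tail}
\E\bigl[(1-\chi)|u|^m\bigr]=O(e^{-\delta/\sigma^2}).
\end{equation}

\emph{Integration by parts.} Let $A$ be a smooth matrix field with compact support in $U$ and $AP=A$. Applying \eqref{stokes} to $p_0e^{-\phi/\sigma^2}A$ gives
\begin{equation}\label{ibp}
\E\bigl[A\gM\phi\bigr]=\sigma^2\,\E\bigl[A\gM\log p_0+\Div A\bigr].
\end{equation}

\paragraph{Proof of the first claim.} Put $b=B\gM\log p_0+\Div B$, extended by zero outside $U$. By \eqref{factor}, the choice $A=B$ in \eqref{ibp} gives $\E[\chi u]=\sigma^2\E[b]$. With \eqref{score} and \eqref{tail}, this yields
\begin{equation}\label{master}
\nabla\log p_\sigma(\tx)=\frac{x^*-\tx}{\sigma^2}+\E[b]+O(\sigma^{-2}e^{-\delta/\sigma^2}).
\end{equation}
The function $b$ is bounded and does not depend on $\sigma$, so \eqref{c1} follows.

\paragraph{Proof of the second claim.} Now $x^*=\tx$. The choice $A=u_iB$ in \eqref{ibp} gives $\E[\chi u_iu]=O(\sigma^2)$ for each $i$, so $\E|u|^2=O(\sigma^2)$ by \eqref{tail}. Since $b$ is bounded, and Lipschitz near $\tx$, we have $|b-b(\tx)|\le C|u|$ on $\M$. By \eqref{master} and the Cauchy--Schwarz inequality,
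\[
\nabla\log p_\sigma(\tx)=b(\tx)+O(\sigma).
\]
It remains to find $b(\tx)$. Here $g=Pu$, so \eqref{factor} says that $Bu=u$ on $\M$ near $\tx$. Applying $D_j$ and using $BP=B$, we get
\[
(D_jB)u+Be_j=Pe_j .
\]
At $\tx$, where $u=0$, this shows that $B(\tx)=P(\tx)$. Now apply $D_j$ to the same identity, sum over $j$, and evaluate at $\tx$. By \eqref{div}, each of the two terms on the left contributes $\Div B(\tx)$, so $2\Div B(\tx)=H(\tx)$. Thus $b(\tx)=\gM\log p_0(\tx)+\frac12H(\tx)$, which proves \eqref{c2}.

Finally, \eqref{div} gives $H=\Div(P^2)=H+PH$, so $PH=0$. Multiplying \eqref{c2} by $P(\tx)$ gives \eqref{c3}. \qed

\section{Proof of Theorem \ref{thm:niso}}\label{app:niso}

\paragraph{Preparation.} We keep the notation of Appendix~\ref{app:main}. We have $\Sigma^{-1}=\sigma^{-2}(\theta I+(1-\theta)P)$, and $\det\Sigma$ does not depend on $x$. Let $\E_\theta$ be defined like $\E$, with $\phi$ replaced by $\phi_\theta=\theta\phi+\frac{1-\theta}2|g|^2$. Differentiation under the integral sign gives
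\begin{equation}\label{nscore}
\nabla\log q_\sigma(\tx)=\frac{x^*-\tx}{\sigma^2+\sigma^{2\alpha}}+\frac{\E_\theta[w]}{\sigma^2},
\qquad w=\theta u+(1-\theta)g .
\end{equation}
Identity \eqref{ibp} holds for $\E_\theta$ and $\phi_\theta$, with the same proof. Moreover,
\[
\gM\phi_\theta=Kg,\qquad K=\theta I+(1-\theta)\bigl(Pg'^{T}P+I-P\bigr).
\]
The matrix $K$ commutes with $P$. By \eqref{nondeg}, $v\cdot K(x^*)v>0$ for all nonzero $v\in\R^n$ and all $\theta\in[0,1]$. Before choosing $\chi$, we shrink $U$ so that $K$ is invertible for $(x,\theta)\in U\times[0,1]$. Let $A=AP$ be smooth and supported in $\operatorname{supp}\chi$. Applying \eqref{ibp} to $AK^{-1}$ gives
\begin{equation}\label{nibp}
\bigl|\E_\theta[Ag]\bigr|\le C\sigma^2\,\E_\theta\Bigl[|A|+\sum_j|D_jA|\Bigr],
\end{equation}
with $C$ independent of $\sigma$ and $A$.

For the tail, note that $\phi_\theta/\sigma^2\ge\frac12\sigma^{-2\alpha}\phi$ when $\sigma\le1$. As before, $(1-\chi)|u|^me^{-\phi_\theta/\sigma^2}\le Ce^{-\delta\sigma^{-2\alpha}}$ for small $\sigma$. Also $\phi_\theta\le C|u|$ near $x^*$, so the set $\{|u|\le\sigma^2\}$ contributes at least $c\sigma^{2d}$ to the normalizing constant, with $c>0$. Hence
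\begin{equation}\label{ntail}
\E_\theta\bigl[(1-\chi)|u|^m\bigr]=O(\sigma^k)\qquad\text{for all }m,k\ge0.
\end{equation}
Since $|w|\le|u|+|x^*-\tx|$, we may replace $w$ by $\chi w$ in \eqref{nscore} at a cost of $O(\sigma)$. By \eqref{factor},
\[
\chi w=A_\theta g,\qquad A_\theta=\theta B+(1-\theta)\chi P .
\]

\paragraph{Proof of the first claim.} Taking $A=A_\theta$ in \eqref{nibp} gives $\E_\theta[\chi w]=O(\sigma^2)$, which proves \eqref{n1}.

\paragraph{Proof of the second claim.} Take $A=u_iB$ and then $A=|u|^2u_iB$ in \eqref{nibp}. Together with \eqref{ntail}, this gives $\E_\theta|u|^2=O(\sigma^2)$ and then $\E_\theta|u|^4=O(\sigma^4)$. In particular, $\E_\theta|u|^3=O(\sigma^3)$.

Since $x^*=\tx$, we can write $\phi_\theta=\phi-\frac{1-\theta}2|r|^2$ with $r=(I-P)u$. Here $r(\tx)=0$ and $D_jr=-(D_jP)u=O(|u|)$, so $r=O(|u|^2)$. Thus $\gM\phi_\theta=g+O(|u|^3)$ on $\operatorname{supp}\chi$, uniformly in $\theta$. Applying \eqref{ibp} to $A_\theta$ now gives
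\[
\sigma^{-2}\,\E_\theta[\chi w]=\E_\theta[a]+O(\sigma),\qquad
a=\theta b+(1-\theta)\bigl(\chi\gM\log p_0+\Div(\chi P)\bigr).
\]
As $|a-a(\tx)|\le C|u|$ uniformly in $\theta$, we have $\E_\theta[a]=a(\tx)+O(\sigma)$. The value of $b(\tx)$ found in Appendix~\ref{app:main} gives $a(\tx)=\gM\log p_0(\tx)+(1-\frac\theta2)H(\tx)$, which proves \eqref{n2}. \qed

\section{Discussion of the assumptions}\label{app:assump}

The local conditions on $p_0$ cannot be omitted. Let $\M=\{(t,0):t\in\R\}$ and $x^*=0$. If $p_0$ is smooth and supported in $[1,2]$, then by \eqref{tweedie} the first component of the score is at least $\sigma^{-2}$, so \eqref{c1} fails. If instead $p_0$ is proportional to $1+\operatorname{sgn}(t)|t|^\beta$ near $0$, that component is asymptotic to a positive multiple of $\sigma^{\beta-1}$. Then \eqref{c1} fails for $0<\beta<1$, and \eqref{c2} and \eqref{c3} fail for $1<\beta<2$.

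On the other hand, the proofs use nothing about $p_0$ away from $x^*$ except that it is a probability density. In particular, the finite first moment assumed in \cite{LZL} is unnecessary. The constant $M_1$ enters only through \eqref{nondeg}, so only the derivatives of $P$ at the point $x^*$ matter.

\end{document}
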